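# Minimax Limits of Motion Control in Functional Connectivity Studies With and Without Participant Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Head motion distorts functional connectivity, and autistic children tend to move more than their peers. When the artifact is additive, the MoCo estimand of Ran et al. (2024) equals the group difference at zero motion, but inference for it relies on estimated conditional motion densities. We determine how accurately this difference can be estimated without them. We assume an additive outcome regression of Hölder smoothness $s$, a known covariate distribution, and covariate and motion densities bounded above and below. There are $d_X$ demographic variables, $d_Z$ diagnosis-related variables and $d_M\le d_Z$ motion variables, with at least one of each. For every $s>0$, the minimax root mean squared error is $n^{-\gamma+o(1)}$, where
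$$\gamma=\min\left\{\frac12,\ \frac{2s}{2s+d_X+d_Z},\ \frac{2s}{2d_X+d_Z+d_M}\right\}.$$
An iterative pairwise-difference estimator attains this exponent. If outcomes above a fixed motion threshold are discarded, the best exponent is $\min\{1/2,\,s/(d_X+d_Z)\}$. Hence, when $d_M<d_Z$ and $2s<d_X+d_Z$, participant removal costs a power of $n$, however lenient the threshold.

## 1. Introduction

Movement during a resting-state scan changes the measured correlations between brain regions (Power et al., 2014). Investigators commonly respond by dropping the scans with the most motion. In studies of autism spectrum disorder (ASD), the dropped children differ clinically from those who remain, which led Nebel et al. (2022) to treat their outcomes as missing data. Ran et al. (2024) instead retain every participant. Their estimand, MoCo, standardizes both groups to a common low-motion distribution and is related to the interventional effects of Díaz et al. (2021). Wang et al. (2026) study motion as a mediator when the outcome is itself preprocessed.

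Ran et al. show that MoCo recovers the zero-motion group difference if the artifact is additive. They also prove that their estimator is asymptotically linear when certain products of nuisance errors vanish quickly. Several of these products involve conditional motion densities, which are difficult to estimate. This theory does not say what accuracy is possible when those densities cannot be learned, or how much the failed scans contribute.

Existing minimax theory leaves both questions open. Additive regressions can be estimated at the rate of their largest component (Stone, 1994), and Ferrere et al. (2026) study prediction under unknown dependent designs. For functionals, Robins et al. (2008, 2009) developed higher-order estimators and mixture lower bounds. Aronow and Lopatto (2026) and Hou and Li (2026) found exact exponents under a rough design for the residual variance and for a pointwise treatment effect, with nuisance regressions that are not additive. In our problem, series least squares attains the exponent $\min\{1/2,s/(d_X+d_Z)\}$. The usual mixture argument rules out exponents above $2s/(2s+d_X+d_Z)$. We show that the truth lies strictly between these values when $2s<d_X+d_M$ and $d_M<d_Z$.

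Our aims are to (i) prove a lower bound for all estimators of the zero-motion difference, (ii) attain its exponent without fitting a motion density, and (iii) find the exponent that remains after participant removal. The main technical contribution is the third term of $\gamma$. It depends on the *average* dimension of the two additive components, rather than on the larger one.

## 2. Methods

*Notation.* Let $A\in\{0,1\}$ denote diagnosis, $X\in[0,1]^{d_X}$ demographic variables, $Z\in[0,1]^{d_Z}$ diagnosis-related variables, $M\in[0,1]^{d_M}$ motion, and $Y$ functional connectivity. All three dimensions are at least one. We observe $n$ independent copies of $O=(W,M,Y)$, where $W=(A,X,Z)$.

Write $p(w)$ for the density of $W$, $f(m\mid w)$ for the conditional motion density, $\pi_a(x)=P(A=a\mid X=x)$, and $\mu(w,m)=E(Y\mid W=w,M=m)$. Integrals over $w$ include a sum over $a$. Put
$$d_1=d_X+d_Z,\qquad d_2=d_X+d_M.$$
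As in the simulations of Ran et al., quality control is a threshold rule: $\Delta=1(M_1\le m_0)$, where $M_1$ is the first coordinate of $M$ and $m_0\in(0,1)$ is fixed.

### 2.1 Defining the target parameter and the model

The MoCo estimand is $\theta_1-\theta_0$, where
$$\theta_a=\iiint\mu(a,x,z,m)\,p_{Z\mid A,X}(z\mid a,x)\,p_{M\mid\Delta=1,A,X}(m\mid0,x)\,p_X(x)\,dz\,dm\,dx.$$
Fix $s>0$ and $K>2$. We assume:

- **(A1)** *Additive artifact:* $|Y|\le1$ and $\mu(w,m)=g_1(a,x,z)+g_2(m,x)$, where $g_1(0,\cdot)$, $g_1(1,\cdot)$ and $g_2$ have $s$-Hölder norm at most $K$.
- **(A2)** *Positivity:* $p$ and $f$ take values in $[1/K,K]$.

The Hölder norm controls derivatives through order $\lceil s\rceil-1$, so $s=1$ means Lipschitz. The decomposition in (A1) is the one that Ran et al. argue is biologically plausible. It imposes no relation between $g_1(0,\cdot)$ and $g_1(1,\cdot)$, so $Z$ may be rescaled separately in the two groups. Assumption (A2) imposes no smoothness on $f$.

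Under (A1), both the MoCo contrast and the zero-motion contrast equal
$$\psi=E\{\alpha(W)g_1(W)\}=E[\alpha(W)\{Y-g_2(M,X)\}],\qquad \alpha(w)=\frac{2a-1}{\pi_a(x)}.\tag{1}$$

Let $\mathcal P(p)$ contain the distributions that satisfy (A1)–(A2) with a given covariate density $p$. Let $\mathcal P_\tau(p)$ be the submodel in which $\|f-1\|_\infty\le n^{-\tau}$. For either model, define
$$R_n(\mathcal P)=\inf_{\psi_n}\sup_{P\in\mathcal P}\{E_P(\psi_n-\psi)^2\}^{1/2},$$
where the estimator may use $p$.

*Remark.* Some restriction such as additivity is needed. If $m_0=1/2$ and (A1) is weakened to Hölder smoothness of $\mu$, then $\theta_1-\theta_0$ has no uniformly consistent estimator. Supplement Section S5 proves this by adapting Robins and Ritov (1997).

### 2.2 Minimax theory

**Theorem 1** *(Lower bound).* Let $s>0$ and let $p$ satisfy (A2). Define
$$\gamma=\min\left\{\frac12,\ \frac{2s}{2s+d_1},\ \frac{2s}{d_1+d_2}\right\}.$$
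For every $\eta>0$ there is $\tau>0$ such that, for all large $n$,
$$R_n\{\mathcal P(p)\}\ge R_n\{\mathcal P_\tau(p)\}\ge n^{-\gamma-\eta}.$$

The proof is in Supplement Section S2. The bound holds even when the covariate distribution is known exactly and the motion density is known up to a small negative power of $n$.

A graph helps to explain the third term. At resolution $h$, regard each child as an edge from one of $h^{-d_1}$ cells in $(x,z)$ to one of $h^{-d_2}$ cells in $(m,x)$, as in a two-way fixed effects model (Jochmans and Weidner, 2019). This graph has only short paths when $n^2h^{d_1+d_2}$ is a negative power of $n$.

We construct two priors that such a graph cannot distinguish. A chain of hidden variables, alternating between $Z$ and $M$, conceals the sign of $\psi$ from trees without long paths. A random perturbation of the motion density, which we call a mask, conceals it from cycles. The chain is inspired by tridiagonal lower bounds in optimization (Nesterov, 2004). The mask uses moment matching (Lepski et al., 1999), and Aronow and Lopatto (2026) likewise absorb signed corrections into a design prior.

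### 2.3 Estimation

By (1), it suffices to estimate one linear functional of $g_2$. Differences between children with similar $W$ nearly cancel $g_1$, a device familiar from variance estimation (Shen et al., 2020). We solve the resulting equations by iteration, with fresh data at each step. This gives an unbiased estimate of a polynomial approximation to an inverse, in the spirit of Robins et al. (2008) and Kong and Valiant (2018).

Let $\tilde p\in[1/K,K]$ and $\tilde\pi_a\in[1/(2K^2),1]$ be fixed working values of $p$ and $\pi_a$. Set $N=n/\log^2n$ and $1/h=\lfloor N^{\gamma/s}\rfloor$. Piecewise polynomials below have degree at most $\lceil s\rceil-1$ in each coordinate on cubes of side $h$.

Let $\mathsf k(w,w')$ be the kernel of the $L^2(dw)$ projection onto piecewise polynomials in $(x,z)$, taken separately for each $a$. Let $\mathcal U$ be the space of piecewise polynomials $u(m,x)$ with $\int u\,dm=0$, and let $(u_l)$ be a Lebesgue-orthonormal basis of $\mathcal U$.

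1. *Split the sample.* Form $2J+1$ disjoint batches of size $n'=\lfloor n/(2J+1)\rfloor$, where $J=\lceil C_0\log n\rceil$.
2. *Form pairwise differences.* For a function $R$ of $O$, let $\mathcal B_j(u,R)$ be the average, over $O$ in batch $2j-1$ and $O'$ in batch $2j$, of
$$H_{u,R}(O,O')=\frac{\mathsf k(W,W')}{\tilde p(W)\tilde p(W')}\,u(M,X)\{R(O)-R(O')\}.$$
3. *Estimate the artifact.* Start from $\hat g_0=0$ and, for $j=1,\dots,J$, set
$$\hat g_j=\hat g_{j-1}+\rho\sum_lu_l\,\mathcal B_j(u_l,Y-\hat g_{j-1}).$$
4. *Compare the groups.* Average $(2A-1)\{Y-\hat g_J(M,X)\}/\tilde\pi_A(X)$ over the last batch. Truncate the result to $[-2K,2K]$ and call it $\psi_n$.

**Theorem 2** *(Attainability).* Assume (A1)–(A2) and $d_M\le d_Z$. There are positive constants $\rho,C_0,C$, depending only on $s$, $K$ and the dimensions, such that for all large $n$,
$$\{E(\psi_n-\psi)^2\}^{1/2}\le C\left\{\Big(\frac{\log^2n}{n}\Big)^{\gamma}+\max_a\|\tilde\pi_a-\pi_a\|_\infty+1(s>1)\,\|\tilde p-p\|_\infty\right\}.$$
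Consequently, $R_n\{\mathcal P(p)\}=n^{-\gamma+o(1)}$.

The proof is in Supplement Section S3. For $s\le1$ the estimator needs only the diagnosis probabilities, and $\tilde p$ can be constant. For $s>1$, an independent estimate of $p$ with uniform error $O(n^{-\gamma})$ can replace exact knowledge.

### 2.4 Participant removal

Let $R_n^{\rm rem}$ be the minimax risk among estimators that observe only $(W,M,\Delta Y)$. Covariates and motion remain available for every child, so this class includes missing-data corrections such as that of Nebel et al. (2022).

**Theorem 3** *(Cost of removal).* Assume $d_M\le d_Z$ and let $p$ satisfy (A2). For every $s>0$ and $m_0\in(0,1)$,
$$R_n^{\rm rem}\{\mathcal P(p)\}=n^{-\gamma_0+o(1)},\qquad\gamma_0=\min\{1/2,\ s/d_1\}.$$
In particular, $\gamma_0<\gamma$ exactly when $d_M<d_Z$ and $2s<d_1$.

The proof, in Supplement Section S4, uses standard least squares and moment matching. Zeng et al. (2024) give related lower bounds for discrete covariates. The interest lies in the comparison with Theorem 2. Removal replaces the known covariate distribution by one weighted with an unknown, possibly rough, probability of passing quality control, and this changes the rate. For fixed $s$, $d_X$ and $d_M$, the ratio $\gamma/\gamma_0$ tends to two as $d_Z$ grows. Removal can therefore nearly square the sample size required for a given accuracy.

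## 3. Implications for functional connectivity in ASD

The quantitative variables used by Ran et al. are age in $X$, a symptom score and full-scale IQ in $Z$, and mean framewise displacement as $M$. Treating these as continuous, and ignoring the categorical variables, suggests $(d_X,d_Z,d_M)=(1,2,1)$. All three regimes then occur. The exponent is $2s/5$ for $s\le1$, $2s/(2s+3)$ for $1\le s\le3/2$, and $1/2$ for $s\ge3/2$.

**Table 1.** Minimax exponents with all scans and, in parentheses, after removal.

| Specification | $(d_X,d_Z,d_M)$ | $s=1/2$ | $s=1$ | $s=2$ |
|---|---|---|---|---|
| IQ in $Z$ | $(1,2,1)$ | 1/5 (1/6) | 2/5 (1/3) | 1/2 (1/2) |
| IQ in $X$ | $(2,1,1)$ | 1/6 (1/6) | 1/3 (1/3) | 1/2 (1/2) |
| Six clinical scores | $(1,6,1)$ | 1/9 (1/14) | 2/9 (1/7) | 4/11 (2/7) |

Ran et al. regard the placement of IQ as debatable. Moving it to $X$ changes the estimand and allows it to modify the artifact. Table 1 shows that this can also lower the attainable exponent, because a variable in $X$ counts toward both $d_1$ and $d_2$.

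## 4. Discussion

Under the assumptions of Theorem 2, with $p$ known, nearly root-$n$ estimation without a motion model is possible exactly when $s\ge(d_X+d_Z)/2$. Below this threshold, and when $d_M<d_Z$, scans that fail quality control improve the rate of convergence. This supports retaining them, and Theorem 1 limits how much any method can gain by doing so.

These are asymptotic, worst-case results, and we make no claim about performance in a few hundred children. They identify exponents but not the remaining $n^{o(1)}$ factors, and they do not provide confidence intervals. We have not proved a matching upper bound when $d_M>d_Z$, or when $s>1$ and the covariate density is unknown and rough. Extending the theory to motion densities of a prescribed smoothness is a further open problem.

# Supplementary Materials

## S1. Tools for the lower bounds

Constants may depend on the model and on $\eta$ and $\tau$. They never depend on $n$ or on a draw from a prior. Put
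$$q=\lceil n^{2\tau}\rceil,\qquad\epsilon=1/q,\qquad\bar a=2a-1.$$
We take $Y\in\{-1,1\}$ with conditional mass function $(1+y\mu)/2$. In Sections S2 and S4, $f=1+O(\epsilon)$ uniformly, so $\|f-1\|_\infty\le n^{-\tau}$ for large $n$. If $\lambda\ge1$ and the derivatives of a function of each order $i\ge0$ are $O(\delta\lambda^i)$, then its Hölder norm is $O(\delta\lambda^s)$.

*Testing.* Consider two priors indexed by $\omega=\pm1$. Suppose that $\psi$ has prior mean $\omega t_n$ and variance $o(t_n^2)$, and that the two mixture laws of the sample have total variation distance $o(1)$. Then the minimax risk is at least $|t_n|/4$ for large $n$. Indeed, $|\psi-\omega t_n|\le|t_n|/2$ with probability tending to one, while under one of the priors an estimator has the wrong sign with probability at least $1/2-o(1)$.

*Phase fields.* View the unit cube as a torus with the maximum norm. Fix a smooth $\phi$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. A phase field of mesh $h=1/k$ is
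$$\Theta(y)=\sum_{\mathbf j\in\mathbb Z^d}\vartheta_{\mathbf j\bmod k}\,\phi(y/h-\mathbf j),$$
where the $\vartheta$'s are independent and uniform on $[0,1]$. Its derivatives of order $i$ are $O(k^i)$.

The *own phase* of $y$ is the variable $\vartheta$ indexed by the cell containing $y$. It has coefficient one in $\Theta(y)$, and it does not enter $\Theta(y')$ if $\|y-y'\|>2h$.

## S2. Proof of Theorem 1

We prove the bound for each of the three exponents, for all sufficiently small $\tau$.

### S2.1 The first two exponents

For the exponent $1/2$, take $f=1$ and $\mu=\omega\epsilon n^{-1/2}\bar a$. The Kullback–Leibler divergence is $O(\epsilon^2)$, and $t_n=2\epsilon n^{-1/2}$.

For the second exponent we follow the strategy of Robins et al. (2009). Let $\Theta(x,z)$ have mesh $h\asymp n^{-2/(2s+d_1)}$. Put $\xi=\sqrt2\cos(2\pi\Theta)$, $u=\sqrt2\cos(2\pi m_1)$ and $\delta=\epsilon h^s$, and define
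$$f=(1+\epsilon\bar au)\{1+\epsilon\xi(u-\epsilon\bar a)\},\qquad\mu=\omega\delta\{\xi-\epsilon(u-\epsilon\bar a)\}.$$
Then $\int f\,dm=1$, and (A1) holds for large $n$. The target has prior mean $2\omega\delta\epsilon^2$ and variance $O(\delta^2h^{d_1})$.

Call a child isolated if no other child is within $2h$ in $(x,z)$. Averaging over an isolated child's own phase gives $E\xi=0$ and $E\xi^2=1$, so $E(f\mu)=0$. Given all values of $(W,M)$, isolated outcomes are therefore fair signs, independent of each other and of the remaining outcomes, under both priors.

The joint law of the phases and the values of $(W,M)$ does not depend on $\omega$. By convexity, the divergence between the mixtures is at most $C\delta^2$ times the expected number of nonisolated children. This is $O(\delta^2n^2h^{d_1})=O(\epsilon^2)$, and the testing argument applies.

### S2.2 Construction for the third exponent

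Set $\bar d=(d_1+d_2)/2$ and
$$\zeta=\min\{1,\eta\bar d/(4s)\},\quad D=\lceil3/\zeta\rceil,\quad L=4D+2,\quad T=D(d_Z+d_M)+1.$$
Let $\mathcal G$ be the finite set of isomorphism types of bipartite multigraphs with at most $D$ edges, no isolated vertices, and at least one cycle. Two parallel edges count as a cycle. Put $\bar\kappa=|\mathcal G|$ and $B=2^{\bar\kappa}$. Let $k$ be the least multiple of $5TB^T$ exceeding $n^{(1+\zeta)/\bar d}$, and put $h=1/k$. None of these quantities depends on $\tau$.

Partition the range of $X$ into cubes of side $h$, called *strata*. All random objects below are drawn independently in each stratum.

**The chain.** Let $G$ be the tridiagonal matrix, indexed by $0,\dots,L$, with ones on the diagonal and $\epsilon$ next to it. Write $\varphi_G$ for the $N(0,G)$ density, and define
$$\Lambda(v)=\frac{\varphi_G(v)}{\varphi_I(v)},\qquad\ell(v)=(G^{-1}v)_L=\sum_{r=0}^Lc_rv_r.$$
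The coefficients $c_r$ are bounded. Since $L$ is even, $c_0=\epsilon^L/\det G\ge\epsilon^L$.

For $1\le t\le L/2$, let $\Lambda_t^-$ be the analogous density ratio for the principal block $0,\dots,t-1$. Let $\Lambda_t^+$ and $\ell_t$ be the analogues of $\Lambda$ and $\ell$ for the block $L-t+1,\dots,L$. Then $\Lambda_t^+$ is an even function and $\ell_t$ is odd.

**Lemma S1.** There is a smooth $1$-periodic function $F$, not depending on $n$, with the following properties. Let the averaged coordinates be independent, each distributed as $F(U)$ or $-F(U)$ with $U$ uniform on $[0,1]$. Uniformly for $|b|\le1$ and for the other coordinates in a bounded set:

1. the average of $\Lambda$ over the odd coordinates is $1+O(n^{-3})$;
2. the average of $\Lambda(1+b\ell)$ over $v_t,v_{t+2},\dots,v_{L-t}$ is $\Lambda_t^-\Lambda_t^+(1+b\ell_t)+O(n^{-3})$.

*Proof.* For standard normal averaging, both statements are exact. Averaging $\Lambda$ gives the density ratio of the remaining coordinates under $N(0,G)$. In the first case these are independent standard normals. In the second they form two independent end blocks, together with independent standard normals in between. The term containing $\ell$ follows from $\ell\varphi_G=-\partial\varphi_G/\partial v_L$.

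Expand $\Lambda$ and $\Lambda\ell$ in $\epsilon$ through order $Q_0=\lceil2/\tau\rceil$. The coefficients are polynomials in $v$ of degree at most $Q=2Q_0+1$. For small $\epsilon$, the remainders are bounded by $C\epsilon^{Q_0+1}e^{|v|^2/4}$, where $|v|$ is the Euclidean norm. It therefore suffices that $F(U)$ have the first $Q$ standard normal moments.

Gauss–Hermite quadrature gives a periodic step function with these moments and $Q$ distinct values. Add a multiple of a smooth nonnegative bump inside each step. The Jacobian of the $Q$ moments with respect to the $Q$ multiples is, at zero, a rescaled Vandermonde matrix, so it is invertible. We can thus smooth the jumps on sufficiently short intervals and restore the moments by the inverse function theorem. ∎

Take independent phase fields $\Theta_r$ of mesh $h$ and independent fair signs $\varsigma_r$. Define $V=(V_0,\dots,V_L)$ by
$$V_0=\bar a,\qquad V_r=\begin{cases}\varsigma_rF\{kq^rm_1+\Theta_r(m)\},&r\text{ odd},\\ \varsigma_rF\{\Theta_r(z)\},&r\ge2\text{ even}.\end{cases}$$

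**The masks.** For a multigraph $\Gamma$ with independent fair signs $\sigma$ on its vertices, the even-subgraph expansion of the Ising model is
$$I(\Gamma):=E\prod_{\{v,v'\}\in\Gamma}(1+\epsilon\sigma_v\sigma_{v'})=\sum_{\Gamma'}\epsilon^{|\Gamma'|}.$$
The sum runs over edge subsets in which every degree is even. Thus $1+\epsilon^D\le I(\Gamma)\le2$ for $\Gamma\in\mathcal G$ and large $n$. Define coefficients $\nu_\kappa$ by
$$\sum_{\kappa=0}^{\bar\kappa}\nu_\kappa y^\kappa=\prod_{\Gamma\in\mathcal G}\frac{y-I(\Gamma)}{1-I(\Gamma)}.\tag{S1}$$
Then $\sum\nu_\kappa=1$ and $\|\nu\|:=\sum|\nu_\kappa|\le(3\epsilon^{-D})^{\bar\kappa}$.

Independently for $j=1,\dots,T$, construct a mask as follows. Here $e_1$ is the first coordinate vector.

1. Cut the $z$-torus and the $m$-torus into boxes of side $5Th$, with faces at coordinates congruent to $5jh$ modulo $5Th$. Call a point *$j$-deep* if it is more than $2h$ from every face.
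2. Fix a smooth function $\chi_j(m)\in[0,1]$ with period $5Th$ in each coordinate. It vanishes near the faces, equals one at $j$-deep points, and has derivatives of order $i$ bounded by $O(k^i)$.
3. Call the $z$-boxes *rows*. Identify $m$-boxes that differ by a multiple of $B^{-(j-1)}e_1$, and call the resulting classes *columns*. Translation by $B^{-j}e_1$ divides the columns into orbits of size $B$.
4. Give each row an independent uniform color $\sigma\in\{-1,1\}^{\bar\kappa}$. In each orbit, assign the $B$ possible colors $\sigma'$ to the columns by an independent uniform bijection.
5. Draw $\kappa_j$ with probabilities $|\nu_\kappa|/\|\nu\|$, and set
$$\Phi_j(z,m)=1-\chi_j(m)+\chi_j(m)\prod_{l=1}^{\kappa_j}\{1+\epsilon\sigma_l(z)\sigma'_l(m)\}.$$

Put $\Phi=\prod_j\Phi_j$ and $S=\prod_j\operatorname{sign}(\nu_{\kappa_j})$. These are independent of $V$, and $ES=\|\nu\|^{-T}$.

**Lemma S2.** Uniformly in $(a,z)$ and in all the random objects, $\int\Phi\Lambda(V)\,dm=1+O(n^{-3})$.

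*Proof.* Fix every variable except $m_1$, and let $r$ be the largest odd index. The integrand has the form $\Psi(m_1,kq^rm_1)$, where $\Psi$ is smooth and $1$-periodic in both arguments. Its derivative of order $i$ in the first argument is $O\{(kq^{r-1})^i\}$. In terms of Fourier coefficients,
$$\int\Psi(m_1,kq^rm_1)\,dm_1=\sum_{l\in\mathbb Z}\widehat\Psi(-lkq^r,l).$$
A term with $l\ne0$ is $O\{(|l|q)^{-i}\}$ for every fixed $i$. We may therefore replace $kq^rm_1$ by an independent uniform variable, with error $O(n^{-3})$. Repeat this for $r-2,\dots,1$. By Lemma S1, the integral becomes $\int\Phi\,dm+O(n^{-3})$.

Averaging $\Phi_j$ over the translations $lB^{-j}e_1$, $0\le l<B$, gives one, because the column color runs through all its values. These translations leave $\Phi_{j'}$ unchanged for $j'>j$. Removing $\Phi_1,\dots,\Phi_T$ in this order gives $\int\Phi\,dm=1$. ∎

**The priors.** Let $\beta(x)\in[0,1]$ consist of a fixed nonzero smooth bump, rescaled to each stratum and vanishing near its boundary. With $\delta=(kq^{L+1})^{-s}$, define
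$$f(m\mid w)=\frac{\Phi\Lambda(V)}{\int\Phi\Lambda(V)\,dm},\qquad\mu=\omega S\delta\beta(x)\ell(V).$$
Then $f=1+O(\epsilon)$. The even-indexed terms of $\ell$ give $g_1$ and the odd-indexed terms give $g_2$. Their Hölder norms are $O(q^{-s})$. Every draw therefore belongs to $\mathcal P_\tau(p)$ for large $n$.

The signs $\varsigma_r$ center all terms except $V_0$, and the strata are independent. Hence $\psi$ has prior variance $O(\delta^2h^{d_X})$ and prior mean $\omega t_n$, where
$$t_n=2\delta c_0\|\nu\|^{-T}\int\beta p_X\,dx\ \ge\ c\,\delta\,\epsilon^{L+D\bar\kappa T}.$$
For sufficiently small $\tau$, the variance is $o(t_n^2)$ and $t_n\ge cn^{-s/\bar d-\eta/2}$. It remains to compare the two mixtures.

### S2.3 Geometry of the sample

For two children in the same stratum, we use the following terms.

- They are *$Z$-close* if $\|z-z'\|\le2h$, and *$M$-close* if $\|m-m'\|\le2h$.
- They are *$Z$-linked* if $\|z-z'\|\le5Th$, and *$M$-linked* if $m-m'$ is within $5Th$ of a multiple of $B^{-T}e_1$.

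A *knot* is a nonempty set of children in one stratum in which every member is $Z$-close to some other member and $M$-close to some other member. A *loose knot* is defined in the same way with "linked" in place of "close". Every knot is a loose knot.

Let $\mathcal E$ be the event that both of the following hold:

- no loose knot has more than $D$ members;
- no sequence of $2D+1$ distinct children has consecutive members alternately $Z$-close and $M$-close.

**Lemma S3.** Uniformly under (A2), $P(\mathcal E)\to1$.

*Proof.* The density of $(X,Z,M)$ is bounded. An event involving $r$ children thus has probability at most $C^r$ times its probability under the uniform law.

A graph on $r$ vertices without isolated vertices has a dominating set of size at most $r/2$, namely the smaller color class of a spanning forest. A union bound over this set shows that $r$ uniform points are each $Z$-linked to another with probability at most $2^r(Crh^{d_Z})^{r/2}$. The same bound holds for $M$ with $d_M$ in place of $d_Z$. The expected number of loose knots of size $r$ is therefore at most
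$$\binom nrC^rh^{d_X(r-1)}r^rh^{(d_Z+d_M)r/2}\le h^{-d_X}(C'nh^{\bar d})^r\le n^2(C'n^{-\zeta})^r.$$
The sum over $r>D$ tends to zero. The expected number of alternating sequences is $O\{n(nh^{\bar d})^{2D}\}=o(1)$. ∎

Fix a sample in $\mathcal E$, and let $\mathcal H$ be the set of children in one stratum. Write $\Phi(i)$ and $V(i)$ for the values at child $i$. In the next two lemmas, expectations are over the prior, with the sample held fixed.

**Lemma S4.** If $\mathcal H$ contains a knot, then $E\{S\prod_{i\in\mathcal H}\Phi(i)\}=0$.

*Proof.* The expectation equals
$$\prod_{j=1}^T\ \|\nu\|^{-1}\sum_\kappa\nu_\kappa\,E\Big\{\prod_{i\in\mathcal H}\Phi_j(i)\,\Big|\,\kappa_j=\kappa\Big\}.$$
We show that one factor vanishes. Let $\mathcal H^*$ be the union of all loose knots in $\mathcal H$. It is a loose knot, so $|\mathcal H^*|\le D$. Each coordinate of a point lies within $2h$ of a face for at most one value of $j$. Since $T>D(d_Z+d_M)$, there is a $j$ for which all members of $\mathcal H^*$ are $j$-deep in both $z$ and $m$. Fix this $j$.

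Any subset of $\mathcal H$ strictly containing $\mathcal H^*$ has a member outside $\mathcal H^*$ that lacks either a $Z$-link or an $M$-link within the subset. That child shares its row, or its orbit of columns, with no other member. Averaging over the corresponding color replaces its factor by one. Repeating this step reduces the product to $\mathcal H^*$.

View $\mathcal H^*$ as the edges of a multigraph $\Gamma$ between rows and columns. The knot gives a subgraph with all degrees at least two, so $\Gamma\in\mathcal G$. If all colors were independent, the conditional expectation would be $I(\Gamma)^\kappa$.

The actual colors are distributed as independent colors conditioned to be distinct within each orbit. Write the indicator of distinctness as the product of $1-1(\text{equal colors})$ over pairs of occupied columns in a common orbit, and expand it. The conditional expectation becomes a linear combination of terms $I(\Gamma')^\kappa$, where $\Gamma'$ is obtained from $\Gamma$ by merging columns and keeping all edges. The coefficients do not depend on $\kappa$.

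Merging preserves the subgraph with all degrees at least two, so every $\Gamma'$ lies in $\mathcal G$. By (S1), $\sum_\kappa\nu_\kappa I(\Gamma')^\kappa=0$. ∎

**Lemma S5.** Define
$$v_\pm=E\prod_{i\in\mathcal H}\Lambda\{V(i)\}\,[1\pm y_i\delta\beta(x_i)\ell\{V(i)\}].$$
If $\mathcal H$ contains no knot, then $v_+/v_-=1+O(|\mathcal H|n^{-3})$.

*Proof.* Remove children in rounds $t=1,2,\dots$. In an odd round, remove all those not $M$-close to another remaining child. In an even round, remove all those not $Z$-close to another remaining child. Because there is no knot, everyone is eventually removed.

A child removed in round $t\ge3$ had a close neighbor of the relevant type in round $t-2$. That neighbor also survived round $t-2$, so it was removed in round $t-1$. Continuing backward gives an alternating sequence of $t-1$ distinct children. On $\mathcal E$, the process therefore ends by round $2D+1=L/2$.

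Process the factors of $v_\pm$ in order of removal. We claim that the factor of a child $i$ removed in round $t$ can be replaced, with relative error $O(n^{-3})$, by
$$\Lambda_t^-\Lambda_t^+\{1\pm y_i\delta\beta(x_i)\ell_t\},\quad\text{evaluated at }V(i).\tag{S2}$$
To prove the claim, condition on everything except the child's own phases in $\Theta_t,\Theta_{t+2},\dots,\Theta_{L-t}$. By the removal rule, these phases enter no other unprocessed factor. They enter no processed factor either, because a factor replaced in round $t'\le t$ involves only indices outside $[t',L-t']$. Averaging over them and applying Lemma S1 gives (S2) with additive error $O(n^{-3})$. All factors are uniformly $1+o(1)$, so this is also a relative error.

Once all factors have been replaced, reverse the signs $\varsigma_r$ for $r>L/2$. This preserves the prior, leaves every $\Lambda_t^-$ and $\Lambda_t^+$ unchanged, and reverses every $\ell_t$. The two products of factors (S2) thus have equal expectations. ∎

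### S2.4 Completion of the proof

By Lemma S2, the mixture density of the sample equals, up to a factor $1+O(n^{-2})$,
$$2^{-n}\prod_{i=1}^np(w_i)\prod_{\text{strata}}\mathcal L_\omega,\qquad\mathcal L_\omega=E\Big\{v_{\omega S}\prod_{i\in\mathcal H}\Phi(i)\Big\}.$$
Consider a sample in $\mathcal E$. In a stratum with a knot, Lemma S4 gives
$$\mathcal L_+-\mathcal L_-=(v_+-v_-)\,E\Big\{S\prod_{i\in\mathcal H}\Phi(i)\Big\}=0.$$
In any other stratum, Lemma S5 and the positivity of $\Phi$ give $\mathcal L_+/\mathcal L_-=1+O(|\mathcal H|n^{-3})$.

The ratio of the two mixture densities is thus $1+O(n^{-2})$ on $\mathcal E$. By Lemma S3, their total variation distance tends to zero. The testing argument gives risk at least $t_n/4\ge n^{-s/\bar d-\eta}$ for large $n$. ∎

## S3. Proof of Theorem 2

In this section, constants depend only on $s$, $K$ and the dimensions. By (A2), the Lebesgue $L^2$ norm $\|\cdot\|$ is equivalent to the $L^2(P)$ norm for functions of $(m,x)$.

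Moving $\int g_2\,dm$ into $g_1$ leaves $\psi$ unchanged, so assume $\int g_2\,dm=0$. Put $e=1(s>1)\|\tilde p-p\|_\infty$. We may assume that $e$ is below a small constant, since otherwise truncation proves the bound.

Let $\Pi_1$ be the projection with kernel $\mathsf k$, and let $\Pi_2$ project onto all piecewise polynomials in $(m,x)$. The projection onto $\mathcal U$ is $\Pi_{\mathcal U}u=\Pi_2u-\int\Pi_2u\,dm$. All three projections are bounded in the supremum norm, and
$$\|g_1-\Pi_1g_1\|_\infty+\|g_2-\Pi_{\mathcal U}g_2\|_\infty\le Ch^s.$$

### S3.1 The population equation

Put $\varrho=p/\tilde p$ and $\mathsf TR(w)=\varrho(w)E(R\mid W=w)$. The mean of $H_{u,R}$ is the bounded symmetric form
$$\mathcal B(u,R)=\int(\Pi_1\varrho)\,\mathsf T(uR)\,dw-\int(\Pi_1\mathsf Tu)(\Pi_1\mathsf TR)\,dw.$$
We claim that, for $u\in\mathcal U$,
$$\mathcal B(u,u)\ge c\|u\|^2,\qquad|\mathcal B(u,g_1)|\le C(h^s+e)\|u\|.\tag{S3}$$
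Note first that $\operatorname{var}(u\mid W=w)\ge K^{-1}\int u(m,x)^2\,dm$.

If $s\le1$, then $\mathsf k\ge0$, and symmetry gives
$$\mathcal B(u,u)=\frac12E\left[\frac{\mathsf k(W,W')}{\tilde p(W)\tilde p(W')}\{u(M,X)-u(M',X')\}^2\right].$$
Conditioning on $(W,O')$ and using the variance bound proves the first claim. The second holds because $|g_1(w)-g_1(w')|\le Ch^s$ wherever $\mathsf k(w,w')\ne0$.

If $s>1$, replacing $\varrho$ by one changes the form by $O(e)$ in operator norm. When $\varrho=1$,
$$\mathcal B(u,u)\ge\int\operatorname{var}(u\mid W=w)\,dw,\qquad\mathcal B(u,g_1)=\int(\mathsf Tu)(g_1-\Pi_1g_1)\,dw.$$
This proves (S3).

Let $\mathsf B$ be the operator on $\mathcal U$ associated with $\mathcal B$. Let $g^*\in\mathcal U$ solve $\mathcal B(u,g^*)=\mathcal B(u,Y)$ for all $u\in\mathcal U$. Since $\mathcal B(u,Y-\mu)=0$, (S3) implies
$$\|g^*-g_2\|\le C(h^s+e).\tag{S4}$$
For a small constant $\rho$, we have $\|I-\rho\mathsf B\|\le1-c\rho$. The iteration can be written as
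$$\hat g_j-g^*=(I-\rho\mathsf B)(\hat g_{j-1}-g^*)+\rho\varepsilon_j,\tag{S5}$$
where the $\varepsilon_j\in\mathcal U$ are martingale differences.

### S3.2 Stability of the iteration

Let $u$ be scalar or vector valued, with $|u|\le\bar u$ pointwise. The kernel $\mathsf k$ is $O(h^{-d_1})$. Given either of its arguments, it is nonzero with probability $O(h^{d_1})$. Hence
$$E|H_{u,R}|^2\le C\bar u^2h^{-d_1}ER^2.$$
By the Cauchy–Schwarz inequality, the conditional means of $H_{u,R}$ given $O$ and given $O'$ each have second moment at most $C\bar u^2ER^2$. The two-sample Hoeffding decomposition then yields, for fixed $R$,
$$E|\mathcal B_j(u,R)-\mathcal B(u,R)|^2\le C\bar u^2\lambda_nER^2,\qquad\lambda_n=\frac1{n'}+\frac{h^{-d_1}}{n'^2}.\tag{S6}$$

The definition of $\gamma$ and the condition $d_2\le d_1$ give
$$h^{-d_1-d_2}\le N^2,\qquad h^{-d_2}\le N,\qquad h^{-d_1}\le N^{2-2\gamma}.$$
Since $n'\asymp N\log n$, it follows that $h^{-d_2}\lambda_n\to0$ and $J\lambda_n\le CN^{-2\gamma}$.

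Apply (S6), conditionally on earlier batches, to the vector $(u_l)$, which satisfies $\sum_lu_l^2\le Ch^{-d_2}$. With $a_j=E\|\hat g_j-g^*\|^2$, equation (S5) gives
$$a_j\le(1-c\rho)^2a_{j-1}+Ch^{-d_2}\lambda_n(1+a_{j-1}).$$
Therefore $\sup_ja_j\le C$ for large $n$.

### S3.3 Error in the group comparison

Put $\tilde\alpha=(2A-1)/\tilde\pi_A(X)$. Let $b\in\mathcal U$ satisfy $\langle b,u\rangle=E(\tilde\alpha u)$ for all $u\in\mathcal U$. It is the projection of a bounded function, so it is bounded. We claim that $b_j=(I-\rho\mathsf B)^jb$ is bounded in the supremum norm, uniformly in $j$.

The operator $\mathsf B$ acts separately on each $x$-cube. The root mean square of $b_j$ over any $x$-cube, with $m$ unrestricted, is therefore at most $C(1-c\rho)^j$. Define $\bar f(m,x)=\sum_a\int(\Pi_1\varrho)\varrho f\,dz$, which lies in $[0,C]$. With $\mathsf T^*$ the Lebesgue adjoint of $\mathsf T$ on functions of $(m,x)$,
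$$b_{j+1}=\Pi_2\{(1-\rho\bar f)b_j\}+\rho\int\Pi_2(\bar fb_j)\,dm+\rho\,\Pi_{\mathcal U}\mathsf T^*\Pi_1\mathsf Tb_j.$$
For small $\rho$, the first term does not increase the root mean square on any $(m,x)$-cube. Each of the other terms is bounded pointwise by a constant times the mean of $|b_j|$ over the relevant $x$-cube and all $m$. They are thus $O\{(1-c\rho)^j\}$.

Summing over $j$ bounds the root mean square of $b_j$ on every $(m,x)$-cube. Equivalence of norms for polynomials of fixed degree proves the claim.

By (S5),
$$\langle b,\hat g_J-g^*\rangle=-\langle b_J,g^*\rangle+\rho\sum_{j=1}^J\langle b_{J-j},\varepsilon_j\rangle.$$
For large $C_0$, the first term is $O(1/n)$. By orthogonality of martingale differences and (S6), the sum has second moment $O(J\lambda_n)=O(N^{-2\gamma})$.

Before truncation, the conditional mean of $\psi_n$ given $\hat g_J$ is
$$E(\tilde\alpha g_1)-E\{\tilde\alpha(g^*-g_2)\}-\langle b,\hat g_J-g^*\rangle,$$
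and its expected conditional variance is $O(1/n')$. The first term differs from $\psi$ by $O(\max_a\|\tilde\pi_a-\pi_a\|_\infty)$, and (S4) controls the second. Truncation cannot increase the error, which proves the bound. Taking $\tilde p=p$ and $\tilde\pi_a=\pi_a$, and applying Theorem 1, gives the exponent. ∎

## S4. Proof of Theorem 3

*Lower bound.* The bound with exponent $1/2$ follows from Section S2.1. For the exponent $s/d_1$, put $\zeta=\eta d_1/(4s)$ and $D=\lceil2/\zeta\rceil$. Partition the range of $(x,z)$ into cubes of side $h\asymp n^{-(1+\zeta)/d_1}$. Give each cube an independent uniform phase $\vartheta$ and a rescaled smooth bump $\beta(x,z)$ that vanishes near its boundary.

Let $u_0(m)$ equal $1$ for $m_1\le m_0$ and $-m_0/(1-m_0)$ otherwise. Define
$$f=1+\epsilon u_0(m)\cos2\pi\vartheta,\qquad\mu=\omega\epsilon h^sa\beta(x,z)\,\frac{\cos2\pi D\vartheta}{1+\epsilon\cos2\pi\vartheta}.$$
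Assumptions (A1)–(A2) hold for large $n$, with $g_2=0$. Apart from $p(w)$, a failed scan contributes the likelihood factor $f$, and a passing scan contributes
$$\tfrac12\{1+\epsilon\cos2\pi\vartheta+y\omega\epsilon h^sa\beta\cos2\pi D\vartheta\}.$$

With probability $1-O(n^{1-\zeta D})$, every cube contains at most $D$ children. In such a cube, each likelihood term that is odd in $\omega$ is an odd power of $\cos2\pi D\vartheta$ times a trigonometric polynomial of degree below $D$. The odd power contains only frequencies that are odd multiples of $D$, so the term integrates to zero. The mixtures therefore agree on this event.

Expanding the denominator gives
$$\int_0^1\frac{\cos2\pi D\vartheta}{1+\epsilon\cos2\pi\vartheta}\,d\vartheta=(-\epsilon/2)^D+O(\epsilon^{D+1}).$$
Thus $|t_n|\asymp\epsilon^{D+1}h^s$, while the prior variance is $O(\epsilon^2h^{2s+d_1})$. For small $\tau$, the testing argument gives risk at least $n^{-s/d_1-\eta}$.

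*Upper bound.* Rescale the passing region to a unit cube, normalize $g_2$ to integrate to zero over it, and take $1/h=\lfloor N^{1/d_1}\rfloor$. Consider functions $v=v_1(w)+v_2(m,x)$, with $v_1$ piecewise polynomial and $v_2\in\mathcal U$. The summands are Lebesgue-orthogonal, so $E(\Delta v^2)\asymp\|v_1\|^2+\|v_2\|^2$. Since $d_2\le d_1$,
$$\sup v^2\le Ch^{-d_1}E(\Delta v^2),\qquad\{E(\alpha v_1)\}^2\le CE(\Delta v^2).$$

We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norms at most $r$ and their sum has mean $I$, then the least eigenvalue of the sum is below $1/2$ with probability at most $de^{-1/(8r)}$. Apply this to the empirical Gram matrix in a basis orthonormal for $E(\Delta v^2)$. Here $r=O(1/\log^2n)$, so the least eigenvalue is at least $1/2$ with probability $1-O(n^{-2})$.

On that event, fit $v$ by least squares to the passing scans and report $\int\alpha\hat v_1p\,dw$. Otherwise report zero. The least squares estimator is linear in the outcomes and exact on the fitted space. Its squared weights sum to $O(1/n)$, so its absolute weights sum to $O(1)$. Its conditional variance is $O(1/n)$ and its conditional bias is $O(h^s)$, which proves the upper bound. The comparison of $\gamma_0$ with $\gamma$ follows from their formulas. ∎

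## S5. Proof of the remark in Section 2.1

Fix a small $c>0$ and take $\mu=c\,a\,m_1$. Let $\lambda(x)$ consist of independent fair signs on $n^3$ equal slabs in the first coordinate of $x$. Let $u_0$ be as in Section S4 with $m_0=1/2$. Let $u_1(m)$ equal $-1$, $1$ and $0$ for $m_1$ in $[0,1/4]$, $(1/4,1/2]$ and $(1/2,1]$, respectively. Put
$$f=1+c\lambda(x)\{u_0(m)+\omega u_1(m)\}.$$
With probability $1-O(1/n)$ no two children share a slab, and on this event the two mixtures coincide. However, $\theta_0=0$ and
$$\theta_1=c\int\left[\frac14+\frac{\omega c\lambda(x)}{8\{1+c\lambda(x)\}}\right]p_X(x)\,dx\ \longrightarrow\ \frac c4-\frac{\omega c^3}{8(1-c^2)}$$
in prior probability. The two limits differ, so the minimax risk is bounded away from zero. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Díaz, I., Hejazi, N. S., Rudolph, K. E., and van der Laan, M. J. (2021). Nonparametric efficient causal mediation with intermediate confounders. *Biometrika* 108, 627–641.

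Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87, 1543–1560.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Nebel, M. B., et al. (2022). Accounting for motion in resting-state fMRI: what part of the spectrum are we characterizing in autism spectrum disorder? *NeuroImage* 257, 119296.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

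Power, J. D., et al. (2014). Methods to detect, characterize, and remove motion artifact in resting state fMRI. *NeuroImage* 84, 320–341.

Ran, J., Shultz, S., Risk, B. B., and Benkeser, D. (2024). Nonparametric motion control in functional connectivity studies in children with autism spectrum disorder. arXiv:2406.13111.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48, 3589–3618.

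Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics* 22, 118–171.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Wang, Z., Nabi, R., and Risk, B. B. (2026). Causal inference for preprocessed outcomes with an application to functional connectivity. arXiv:2602.02240.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
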